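# Sequential Balancing for Linear Contextual Bandits: Near-Minimax Regret in Polynomial Time with Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

When the contexts of a linear bandit may react to earlier rewards, ridge regression can be wrong by many standard errors on the arms that matter. The known algorithms with near-minimax regret in this setting do not run in polynomial time. We show that covariate balancing removes this obstacle. Assume well-specified linear rewards, bounded features and parameters, and sub-Gaussian noise. With $K$ arms, $D$ shared parameters and $T$ rounds, we give a polynomial-time algorithm with regret $\tilde O(\min\{K,D\}^{1/4}\sqrt{DT})$. It constrains ridge regression to agree with sequentially balanced reward estimates. In contrast, for $D\ge 3K$ and $T\ge D^2$, any rule that reads the current arms only through fixed-penalty ridge predictions and their covariance has worst-case regret $\Omega(\sqrt{KDT})$. For the model with a separate $d$-dimensional parameter per arm and $T\ge Kd^2$, we show that the minimax regret is $\tilde\Theta(\sqrt{KdT}\,\min\{K^{1/4},\sqrt d\})$ and is attained in polynomial time.

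## 1 Introduction

A contextual bandit learns which arm suits which context while it assigns arms and collects rewards. The standard linear methods, LinUCB (Li et al. 2010) and LinTS (Agrawal and Goyal 2013), fit a ridge regression and explore according to its standard errors. Those standard errors can mislead when contexts respond to past outcomes, as when early results determine who joins a service later. With $D$ parameters, a prediction can then be off by about $\sqrt D$ standard errors (Lattimore 2023).

Dimakopoulou, Zhou, Athey and Imbens (2019) proposed to address estimation bias in bandits with balancing methods from causal inference. They studied inverse propensity weighting and suggested approximate residual balancing (Athey, Imbens and Wager 2018) as an alternative. Their experiments favored balancing, but their regret bounds aimed only to match those of direct estimation. We ask whether balancing can give a better regret rate, and what the best possible rate is under their assumptions, which allow adaptive contexts.

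For contexts fixed in advance, regret $\tilde O(\sqrt{DT})$ is achievable (Auer 2002; Chu et al. 2011). For adaptive contexts, the best polynomial-time bounds that we know are $\tilde O(D\sqrt T)$ by optimism (Abbasi-Yadkori, Pál and Szepesvári 2011) and $\tilde O(\sqrt{KDT})$ by inverse gap weighting (Foster and Rakhlin 2020). In unbounded dimension, Abe and Long (1999) proved an upper bound of order $K^{1/2}T^{3/4}$ and a lower bound of order $K^{1/4}T^{3/4}$.

The closest work is Jin (2026), who identified $K^{1/4}\sqrt{DT}$ as the near-minimax rate for a shared parameter and $K\le D$, and also treated larger $K$. The idea of trading a moderately inflated confidence width against a limited amount of correction to the ridge estimate is Jin's. Those algorithms enumerate all short sequences of corrections and, as that paper notes, are not polynomial-time.

We obtain these rates by solving one convex quadratic program per round. Every feature vector that has been offered becomes a target, and we weight *later* observations so that their features balance it. The weighted rewards have dimension-free confidence intervals, however the contexts are chosen. We then fit ridge regression subject to all of these intervals.

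The weights are a propensity-based, preconditioned form of the decorrelating weights of Deshpande et al. (2018), which were designed for inference after an experiment. They can also be viewed as gradient descent run backward in time, as in Jain et al. (2021). The main new step shows that these hindsight constraints control the predictions made at decision time.

The table summarizes the rates, omitting logarithms and taking $T$ sufficiently large.

| Model | Previous polynomial-time bound | Our polynomial-time bound | Matching lower bound |
|---|---|---|---|
| Shared, $K\le D$ | $\sqrt{KDT}$ | $K^{1/4}\sqrt{DT}$ | Jin (2026) |
| Shared, $D\le K\le\mathrm{poly}(D)$ | $D\sqrt T$ | $D^{3/4}\sqrt T$ | Jin (2026) |
| Shared, any dimension | $K^{1/2}T^{3/4}$ | $K^{1/4}T^{3/4}$ | Abe and Long (1999) |
| Arm-specific, $K\le d^2$ | $\sqrt{KdT\min\{K,d\}}$ | $K^{3/4}\sqrt{dT}$ | Theorem 2 |

We also prove that in the shared model, with $D\ge3K$ and $T\ge D^2$, no exploration rule based on ordinary ridge predictions and their covariance improves on $\sqrt{KDT}$ (Theorem 3). Balancing therefore has a polynomial advantage over direct estimation even when the linear model is correct.

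## 2 Problem Formulation & Algorithms

### 2.1 Contextual Bandit Setting

There are $K\ge2$ arms and a known horizon $T$. In round $t$ the environment reveals a feature vector $x_{t,a}\in\mathbb R^D$ for each arm. The learner draws $a_t$ from a distribution $p_t$, using fresh randomness, and observes
$$r_t=z_t^\top\theta+\eta_t,\qquad z_t=x_{t,a_t}.$$
We call this the *shared model*. Writing $\mu_{t,a}=x_{t,a}^\top\theta$, the regret is
$$R(T)=\sum_{t=1}^T\Big(\max_a\mu_{t,a}-\mu_{t,a_t}\Big).$$

In the *arm-specific model* of Dimakopoulou et al. (2019), there is one context $x_t\in\mathbb R^d$ per round and $\mu_{t,a}=x_t^\top\theta_a$, with $\|x_t\|\le1$ and $\|\theta_a\|\le1$. This is the special case $x_{t,a}=e_a\otimes x_t$, with $D=Kd$ and $\|\theta\|\le\sqrt K$.

We write $\|v\|_A^2=v^\top Av$. The notation $\tilde O$ hides logarithms of $K$, $T$ and $1/\delta$.

### 2.2 Linear Contextual Bandits with Direct Estimation

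For a penalty $\lambda>0$, define
$$L_t(\vartheta)=\lambda\|\vartheta\|^2+\sum_{s\le t}(r_s-z_s^\top\vartheta)^2,\qquad B_t=\lambda I+\sum_{s\le t}z_sz_s^\top .$$
The ridge estimate $\hat\theta^{\rm R}_t$ minimizes $L_t$. The *width* of arm $a$ in round $t$ is $\sigma_{t,a}=\|x_{t,a}\|_{B_{t-1}^{-1}}$.

A *direct rule* fixes $\lambda$ and chooses $a_t$ as a possibly randomized function of the past rounds and the summary
$$\big(x_{t,a}^\top\hat\theta^{\rm R}_{t-1}\big)_a,\qquad \big(x_{t,a}^\top B_{t-1}^{-1}x_{t,b}\big)_{a,b}.$$
LinUCB and LinTS are direct rules for any schedule of exploration constants. So are $\epsilon$-greedy and inverse gap weighting applied to ridge predictions.

### 2.3 Linear Contextual Bandits with Sequential Balancing

Our algorithm takes a bound $S\ge\|\theta\|$, a penalty $\lambda\ge1$ and a failure probability $\delta\in(0,1)$. It sets
$$\rho=\min\{K,D\},\qquad H=1+\lfloor\log_2T\rfloor,\qquad \ell=\log(8KT/\delta),$$
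$$\Gamma=\lambda S^2+2D\log\Big(1+\frac{T}{\lambda D}\Big)+2\log\frac{4H}{\delta},$$
$$\kappa=\sqrt{\rho/\ell},\qquad \alpha=16H\sqrt{\kappa\ell},\qquad \gamma=H^{-1}\sqrt{\kappa\rho T/\Gamma}.$$

Round $t$ is *forced* if $\max_a\sigma_{t,a}^2>1/(\kappa\ell)$, and *regular* otherwise. Put $\Sigma_t=\sum_ap_t(a)x_{t,a}x_{t,a}^\top$ in regular rounds and $\Sigma_t=0$ in forced rounds.

**Balancing weights.** Each pair $(i,b)$ of a round and an arm defines a target $x_{i,b}$. Its *imbalance* starts at $m_i=x_{i,b}$. In each regular round $s>i$, set
$$w_s=\kappa\,z_s^\top B_{s-1}^{-1}m_{s-1},\qquad m_s=m_{s-1}-\kappa\,\Sigma_sB_{s-1}^{-1}m_{s-1}. \tag{1}$$
In forced rounds, set $w_s=0$ and $m_s=m_{s-1}$. We suppress the dependence of $w_s$ and $m_s$ on $(i,b)$.

The vector subtracted in (1) is the mean of $w_sz_s$ under the propensities $p_s$. Thus $m_s$ is the part of the target that the weighted features have not yet matched. The weight is a gradient step on the usual balancing objective, squared imbalance plus a penalty on squared weights.

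**Balance constraints.** For each target and each $t>i$, we require a candidate parameter $\vartheta$ to satisfy
$$\Big|\sum_{s=i+1}^tw_sr_s-(x_{i,b}-m_t)^\top\vartheta\Big|\le4\sqrt{\kappa\ell}\;\sigma_{i,b}. \tag{2}$$

**Assignment rule.** Given an estimate $\hat\theta_{t-1}$, form the indices and gaps
$$f_a=x_{t,a}^\top\hat\theta_{t-1}+\alpha\sigma_{t,a},\qquad g_a=\max_bf_b-f_a.$$
Let $\bar x_a=x_{t,a}/\sqrt{1+\gamma g_a/\rho}$. Choose a distribution $q$ on the arms such that
$$(\bar x_a^\top v)^2\le2\rho\sum_bq_b(\bar x_b^\top v)^2\quad\text{for all }a\text{ and }v.$$
If $K\le D$, take $q$ uniform. Otherwise take a 2-approximate G-optimal design on the span of the $\bar x_a$, which has this property and is computable in polynomial time (Khachiyan 1996).

Give arm $a$ probability $q_a/(1+\gamma g_a/\rho)$, and add the remaining mass to an arm with $g_a=0$. This defines $p_t$. It is inverse gap weighting (Abe and Long 1999) with the reweighted design of Zhu et al. (2022). Since $\Sigma_t\succeq\sum_bq_b\bar x_b\bar x_b^\top$, it satisfies
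$$\sum_ap_t(a)g_a\le\frac\rho\gamma,\qquad (x_{t,a}^\top v)^2\le2(\rho+\gamma g_a)\|v\|_{\Sigma_t}^2\quad\text{for all }a,v. \tag{3}$$

> **Algorithm 1: Sequentially Balanced Linear Bandit (SBL)**
>
> Set $C_0=[-S,S]^D$ and $\hat\theta_0=0$. For $t=1,\dots,T$:
>
> 1. If the round is forced, play an arm of largest width. Otherwise draw $a_t\sim p_t$.
> 2. Observe $r_t$. Update the weight and imbalance of every target $(i,b)$ with $i<t$.
> 3. Obtain $C_t$ by intersecting $C_{t-1}$ with the constraints (2) that end at time $t$.
> 4. Set $\hat\theta_t=\arg\min_{\vartheta\in C_t}L_t(\vartheta)$, or $\hat\theta_t=0$ if $C_t$ is empty.

## 3 Theoretical Guarantees for SBL

**Definition 1.** The $\sigma$-algebra $\mathcal F_{t-1}$ contains everything that precedes the draw of $a_t$, including the features of round $t$.

**Assumption 1 (Linear realizability with sub-Gaussian noise).** There is a fixed $\theta$ such that $\mathbb E[e^{h\eta_t}\mid\mathcal F_{t-1},a_t]\le e^{h^2/2}$ for all $t$ and all real $h$.

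**Assumption 2 (Boundedness).** For all $t$ and $a$, we have $\|x_{t,a}\|\le1$, $\|\theta\|\le S$ and $|\mu_{t,a}|\le1$.

**Remark 1.** The features are otherwise unrestricted. They may depend on $\theta$, on the algorithm, and on all past actions and rewards.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, SBL satisfies*
$$R(T)\le62\,H\,(\rho\ell)^{1/4}\sqrt{\Gamma T}.$$
*In particular, if $S=1$, then:*

1. *with $\lambda=1$, the regret is $\tilde O(\min\{K,D\}^{1/4}\sqrt{DT})$;*
2. *with $\lambda=\sqrt T$, the regret is $\tilde O(K^{1/4}T^{3/4})$ in every dimension.*

*Each round uses $\mathrm{poly}(K,D,T)$ arithmetic operations and one convex quadratic program with $D$ variables and $O(KT^2+D)$ linear constraints.*

**Theorem 2.** *Consider the arm-specific model under Assumption 1, with $T\ge K$. Define*
$$d_*=\min\{d,\sqrt{T/K}\},\qquad \Psi=\sqrt{Kd_*T}\,\min\{K^{1/4},\sqrt{d_*}\}.$$

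1. *Regret $\tilde O(\Psi)$ is attained in polynomial time with probability at least $1-\delta$, by SBL if $K\le d_*^2$ and by LinUCB otherwise.*
2. *For every algorithm there is an instance with*
$$\mathbb E R(T)\ge c\,\Psi/\sqrt{\log(2K)},$$
*where $c>0$ is absolute. The instance has independent $N(0,1)$ noise, and each context is a function of the past contexts, actions and rewards.*

The proofs are in Appendices A and B.

**Remark 2.** Lower bounds for the shared model do not transfer to the arm-specific model, where a single context determines all $K$ feature vectors. Dimakopoulou et al. (2019, Theorem 1 and Remark 1) state a bound of $\tilde O(\sqrt{KdT})$ for balanced UCB while allowing contexts adapted to the history. By Theorem 2, no algorithm has that guarantee for such contexts. The theorem does not rule out that rate for contexts fixed in advance.

**Remark 3.** SBL is also polynomial in bit complexity when features and rewards are rationals of bounded length. Round the tuning constants and widths within a factor of two. Round each $p_t(a)/2$ up to a grid, and give the remaining mass to an arm with $g_a=0$. The gaps are at most $2S\sqrt D+\alpha$, so an inverse-polynomial mesh preserves (3) within a factor of two, and only the constants in the proof change. The coefficients in (2) then have polynomial length, and convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1979).

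**Remark 4.** The proof of Theorem 1 splits each prediction error into two parts. The first is at most $\alpha\sigma_{t,a}$ for every arm, so optimism handles it at a total cost of $\tilde O(\sqrt{\kappa\Gamma T})$. The second can concentrate on one arm, which is why inverse gap weighting pays a factor $\sqrt\rho$ for it. The balance constraints reduce the total squared size of this second part from $\tilde O(\Gamma)$ to $\tilde O(\Gamma/\kappa)$. Its cost is therefore $\tilde O(\sqrt{\rho\Gamma T/\kappa})$, and taking $\kappa\approx\sqrt\rho$ equalizes the two costs.

## 4 A Synthetic Example Against Direct Estimation

When $K\le D$, replacing the constrained estimate in SBL by the ridge estimate gives a direct rule. The following example shows that the gain is then lost, whatever exploration method is used.

**Theorem 3.** *Let $D\ge3K$ and $T\ge D^2$. For every direct rule there is an environment in the shared model, satisfying Assumptions 1 and 2 with $S=1$, in which $\mathbb ER(T)\ge c\sqrt{KDT}$ for an absolute constant $c>0$.*

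For $K=\lfloor D/3\rfloor$, direct rules thus have worst-case regret $\Omega(D\sqrt T)$, while SBL has $\tilde O(D^{3/4}\sqrt T)$.

*Proof.* Put
$$k=\lfloor D/3\rfloor\ge K,\qquad n=\Big\lfloor\frac{T}{2k+1}\Big\rfloor\ge k,\qquad \tau=\sqrt{\frac{k}{2n}},\qquad \Delta=\sqrt{\frac{K}{32n}}.$$
Reserve one signal coordinate $e_0$, $k$ noise coordinates and $2k-1$ spare coordinates. Let $\theta=\tau e_0$. In rounds not described below, all features are zero.

*Warm start.* Offer each signal or noise basis vector for $n$ rounds, as the feature of every arm. The noise is $N(0,1)$ when a noise coordinate is offered, and zero in all other rounds of the construction. Afterwards, $B=(\lambda+n)I$ on these $k+1$ coordinates, and
$$(\lambda+n)\hat\theta^{\rm R}=n\tau e_0+\xi,\qquad \xi\sim N(0,nI_k).$$
By the Paley–Zygmund inequality, $\|\xi\|^2\ge nk/2=(n\tau)^2$ with probability at least $k/(4(k+2))\ge1/8$. Continue only on this event, and put $u=\xi/\|\xi\|$.

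*Main stage.* This stage lasts $kn$ rounds and offers one *good* arm in each. It stops early once good arms have been played more than $2kn/K$ times. We maintain the invariant
$$(\lambda+n)\hat\theta^{\rm R}=Pe_0+Qu,\qquad |P-n\tau|\le n\tau/2,\qquad Q\ge n\tau/2. \tag{4}$$
The good arm has feature $x=(\Delta/\tau)\big(e_0-(P/Q)u\big)$. Its mean is $\Delta$ and its ridge prediction is $0$. Also $\|x\|\le4\Delta/\tau=\sqrt{K/k}\le1$.

The other $K-1$ arms lie along distinct spare coordinates that have each been played at most $n$ times. At least $k$ such coordinates exist. Scale these arms to have the same width $\sigma$ as the good arm.

The matrix $B$ remains diagonal on the spare coordinates. It also preserves the plane spanned by $e_0$ and $u$, where its eigenvalues are at least $\lambda+n$. Hence $\sigma\le(\lambda+n)^{-1/2}$, and the scaled arms have norm at most one. Their means and predictions are zero, and playing them leaves $\hat\theta^{\rm R}$ unchanged.

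Playing the good arm changes $\hat\theta^{\rm R}$ by $\Delta B_t^{-1}x$, which moves $(P,Q)$ by at most $4\Delta^2/\tau$. After at most $2kn/K$ such plays, the total movement is at most $k/(4\tau)=n\tau/2$. This proves (4) throughout the stage.

*Regret.* Place the good arm in a fresh uniformly random position in each round. The summary seen by a direct rule is $(0,\sigma^2I_K)$ for every position, so the rule plays the good arm with probability $1/K$. By Markov's inequality, the stage runs to completion with probability at least $1/2$. Each of its rounds has conditional expected regret at least $\Delta/2$. Therefore
$$\mathbb ER(T)\ge\frac18\cdot\frac{kn}{2}\cdot\frac\Delta2\ge c\sqrt{KDT},$$
where we used $k\ge D/6$ and $kn\ge T/6$. ∎

## 5 Closing Remarks

With adaptive contexts, the choice of estimator changes the regret rate of a linear bandit even under correct specification. Sequential balancing attains in polynomial time rates that previously required enumeration and that direct rules cannot attain in the shared model. Together with Theorem 2, it settles the arm-specific model up to logarithms, both statistically and computationally.

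SBL stores all past features, and we have not optimized its constants or evaluated it empirically. Our guarantees require linear realizability. It remains open whether the same regret is possible with per-round cost polylogarithmic in $T$.

## Appendix A: Proof of Theorem 1

Let $M_s=I-\kappa\Sigma_sB_{s-1}^{-1}$. Put $M_{s,i}=M_s\cdots M_{i+1}$ for $s>i$, and $M_{s,i}=I$ for $s\le i$. The imbalance of target $(i,b)$ is then $m_s=M_{s,i}x_{i,b}$. We use this formula also for $s=i-1$.

### A.1 Two deterministic properties of the weights

**Lemma 1.** *The following hold on every sample path.*

*(a) For each target $(i,b)$ and all $s>i$,*
$$|w_s|\le\sqrt{\kappa/\ell}\;\sigma_{i,b},\qquad\text{and}\qquad \sum_{s>i}\mathbb E[w_s^2\mid\mathcal F_{s-1}]\le\kappa\sigma_{i,b}^2.$$

*(b) For every $s\le T$ and $v\in\mathbb R^D$,*
$$\sum_{i\le s}\|M_{s,i}^\top v\|_{\Sigma_i}^2\le\frac{\|v\|_{B_s}^2}{\kappa}.$$
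*For $s<T$, the sum over $i\le s+1$ is at most twice this bound.*

*Proof.* Write $B=B_{s-1}$ and $A=\kappa B^{-1/2}\Sigma_sB^{-1/2}$. In a regular round $\operatorname{tr}A\le1/\ell\le1$, and in a forced round $A=0$. Thus $0\preceq A\preceq I$, and so $(I-A)^2\preceq I-A$. We have
$$B^{-1/2}M_s=(I-A)B^{-1/2},\qquad B^{1/2}M_s^\top=(I-A)B^{1/2}.$$
Together with $B_{s-1}\preceq B_s$, these identities give, for all $m$ and $v$,
$$\|M_sm\|_{B_s^{-1}}^2\le\|m\|_{B_{s-1}^{-1}}^2-\kappa\|B_{s-1}^{-1}m\|_{\Sigma_s}^2, \tag{5}$$
$$\|M_s^\top v\|_{B_{s-1}}^2\le\|v\|_{B_s}^2-\kappa\|v\|_{\Sigma_s}^2. \tag{6}$$

(a) By (5), $\|m_{s-1}\|_{B_{s-1}^{-1}}\le\sigma_{i,b}$. In a regular round, Cauchy–Schwarz gives
$$|w_s|\le\kappa\sigma_{s,a_s}\sigma_{i,b}\le\sqrt{\kappa/\ell}\;\sigma_{i,b}.$$
Moreover, $\mathbb E[w_s^2\mid\mathcal F_{s-1}]=\kappa^2\|B_{s-1}^{-1}m_{s-1}\|_{\Sigma_s}^2$. Summing (5) over $s$ proves the second claim.

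(b) The vectors $v_i=M_{s,i}^\top v$ satisfy $v_s=v$ and $v_{i-1}=M_i^\top v_i$. Apply (6) in round $i$ to $v_i$, and sum over $i\le s$. The extra term for $i=s+1$ is $\|v\|_{\Sigma_{s+1}}^2\le\|v\|_{B_s}^2/\kappa$. ∎

Part (b) is the Widrow–Hoff potential argument (Cesa-Bianchi, Long and Warmuth 1996) applied backward in time. It holds for all $v$ simultaneously, so $v$ may depend on the future.

### A.2 The true parameter is feasible

**Lemma 2.** *With probability at least $1-\delta/4$, $\theta\in C_T$.*

*Proof.* Fix a target. If $\sigma_{i,b}=0$, its constraints are trivial. Otherwise let $\nu=\pm\sqrt{\ell/\kappa}/\sigma_{i,b}$, which is known in round $i$. By Lemma 1(a), $h=\nu w_s$ satisfies $|h|\le1$.

Write $\mu=z_s^\top\theta$. Since $|\mu|\le1$ and $e^y\le1+y+y^2$ for $y\le3/2$,
$$\mathbb E[e^{hr_s}\mid\mathcal F_{s-1},a_s]\le e^{h\mu+h^2/2}\le1+h\mu+3h^2.$$
By (1), $\mathbb E[w_sz_s\mid\mathcal F_{s-1}]=m_{s-1}-m_s$. Averaging over $a_s$ therefore shows that
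$$\exp\Big\{\nu\Big(\sum_{s=i+1}^tw_sr_s-(x_{i,b}-m_t)^\top\theta\Big)-3\nu^2\sum_{s=i+1}^t\mathbb E[w_s^2\mid\mathcal F_{s-1}]\Big\}$$
is a supermartingale in $t\ge i$ that starts at $1$.

By Lemma 1(a), the subtracted term is at most $3\ell$. By Ville's inequality, with probability at least $1-e^{-\ell}$, the first term in the exponent never exceeds $4\ell$. Since $4\ell/|\nu|=4\sqrt{\kappa\ell}\,\sigma_{i,b}$, a union bound over both signs and all $KT$ targets proves the lemma. ∎

### A.3 The estimate moves little at every time scale

**Lemma 3.** *Fix times $0=t_0<\dots<t_J=T$. Outside an event of probability $\delta/(4H)$, if $\theta\in C_T$ then*
$$\frac12\sum_{j=1}^J\|\hat\theta_{t_j}-\hat\theta_{t_{j-1}}\|_{B_{t_{j-1}}}^2+\|\theta-\hat\theta_T\|_{B_T}^2\le\Gamma.$$

*Proof.* Let $G_t(\vartheta)=L_t(\vartheta)-L_t(\theta)$. For the block $(s,s']=(t_{j-1},t_j]$, define
$$Z(\vartheta)=G_s(\vartheta)-G_{s'}(\vartheta)=\sum_{t=s+1}^{s'}\Big[2\eta_tz_t^\top(\vartheta-\theta)-\big(z_t^\top(\vartheta-\theta)\big)^2\Big],$$
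$$Y_j=\sup_v\Big\{Z(\hat\theta_s+v)-\tfrac12\|v\|_{B_s}^2\Big\}.$$

We bound $\sum_jY_j$ by the method of mixtures. Assumption 1 gives $\mathbb E[e^{Z(\hat\theta_s+v)/2}\mid\mathcal F_s]\le1$ for each $v$. Completing the square shows that the average of $e^{Z(\hat\theta_s+v)/2}$ over $v\sim N(0,2B_s^{-1})$ equals
$$e^{Y_j/2}\det\big(I+2B_s^{-1}(B_{s'}-B_s)\big)^{-1/2}\ \ge\ e^{Y_j/2}\,\frac{\det B_s}{\det B_{s'}}.$$
The inequality uses $1+2y\le(1+y)^2$ on each eigenvalue. The right side thus has conditional expectation at most one. Multiplying over blocks and applying Markov's inequality, we find that outside an event of probability $\delta/(4H)$,
$$\sum_jY_j\le2\log\det(B_T/\lambda)+2\log(4H/\delta)\le\Gamma-\lambda S^2.$$

Now suppose that $\theta\in C_T$, so that every $C_t$ is nonempty. Since $\hat\theta_s$ minimizes the quadratic $G_s$ over the convex set $C_s$,
$$\|\vartheta-\hat\theta_s\|_{B_s}^2\le G_s(\vartheta)-G_s(\hat\theta_s)\quad\text{for all }\vartheta\in C_s. \tag{7}$$
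Take $\vartheta=\hat\theta_{s'}\in C_{s'}\subseteq C_s$. Using $G_s=G_{s'}+Z$ and the definition of $Y_j$, we get
$$\tfrac12\|\hat\theta_{s'}-\hat\theta_s\|_{B_s}^2\le G_{s'}(\hat\theta_{s'})-G_s(\hat\theta_s)+Y_j.$$
Sum over the blocks. At the first endpoint, $-G_0(\hat\theta_0)=\lambda\|\theta\|^2\le\lambda S^2$. At the last, (7) with $\vartheta=\theta$ gives $G_T(\hat\theta_T)\le-\|\theta-\hat\theta_T\|_{B_T}^2$. The claim follows. ∎

### A.4 From hindsight constraints to online predictions

**Lemma 4.** *With probability at least $1-\delta/2$, there are vectors $\zeta_1,\dots,\zeta_T$ such that*
$$\big|x_{i,b}^\top(\theta-\hat\theta_{i-1}-\zeta_i)\big|\le\alpha\sigma_{i,b}\ \text{ for all }i,b,\qquad \sum_{i=1}^T\|\zeta_i\|_{\Sigma_i}^2\le\frac{8H^2\Gamma}{\kappa}.$$

*Proof.* We use a dyadic decomposition of Rademacher–Menshov type. For $h=0,\dots,H-1$, the level-$h$ partition of $(0,T]$ has cut points at $0$ and at the positive numbers $T,\,T-2^h,\,T-2\cdot2^h,\dots$. Work on the event that $\theta\in C_T$ and that Lemma 3 holds for all $H$ partitions. This event has probability at least $1-\delta/2$. Write $u_t=\theta-\hat\theta_t$.

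Fix $i$. Removing the nonzero binary digits of $T-(i-1)$ from lowest to highest produces times
$$i-1=s_0<s_1<\dots<s_J=T,\qquad J\le H.$$
Each $(s_{j-1},s_j]$ is a block of one of the partitions, and no level is used twice. Define
$$\zeta_i=\sum_{j=1}^JM_{s_{j-1},i}^\top\big(\hat\theta_{s_j}-\hat\theta_{s_{j-1}}\big)+M_{T,i}^\top u_T .$$
This vector does not depend on the arm.

For the target $(i,b)$, telescoping $m_s^\top u_s$ along these times gives
$$x_{i,b}^\top u_{i-1}=\sum_jm_{s_{j-1}}^\top(u_{s_{j-1}}-u_{s_j})+m_T^\top u_T+\sum_j(m_{s_{j-1}}-m_{s_j})^\top u_{s_j}.$$
The first two terms on the right add up to $x_{i,b}^\top\zeta_i$.

Consider the last sum. Both $\theta$ and $\hat\theta_{s_j}$ satisfy every constraint (2) that ends by time $s_j$. Hence, for $s\in\{s_{j-1},s_j\}$,
$$|(x_{i,b}-m_s)^\top u_{s_j}|\le8\sqrt{\kappa\ell}\,\sigma_{i,b}.$$
When $s\le i$, this holds because the left side is zero. Each term of the last sum is therefore at most $16\sqrt{\kappa\ell}\,\sigma_{i,b}$ in absolute value. There are at most $H$ terms, which proves the first claim.

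For the second claim, apply Cauchy–Schwarz to the at most $H+1$ terms of each $\zeta_i$, and group the resulting squares by block. A block $(s,s']$ occurs only for rounds $i\le s+1$. Lemma 1(b) and then Lemma 3 give
$$\sum_i\|\zeta_i\|_{\Sigma_i}^2\le\frac{H+1}{\kappa}\Big(\sum_{h}\ \sum_{(s,s']\text{ of level }h}2\|\hat\theta_{s'}-\hat\theta_s\|_{B_s}^2+\|u_T\|_{B_T}^2\Big)\le\frac{(H+1)\,4H\Gamma}{\kappa}.$$
This is at most $8H^2\Gamma/\kappa$. ∎

### A.5 Regret

Work on the event of Lemma 4. Consider a regular round with best arm $a^*$, and drop the index $t$. For every arm,
$$f_a-2\alpha\sigma_a+x_a^\top\zeta\le\mu_a\le f_a+x_a^\top\zeta.$$
It follows that
$$\mu_{a^*}-\sum_ap(a)(\mu_a+2\alpha\sigma_a)\le\sum_ap(a)g_a-g_{a^*}+x_{a^*}^\top\zeta+\|\zeta\|_\Sigma.$$
By (3) and the AM–GM inequality,
$$x_{a^*}^\top\zeta\le\frac\rho\gamma+g_{a^*}+\frac\gamma2\|\zeta\|_\Sigma^2,\qquad \|\zeta\|_\Sigma\le\frac1{2\gamma}+\frac\gamma2\|\zeta\|_\Sigma^2.$$
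Combining these with the first part of (3) yields
$$\mu_{a^*}-\sum_ap(a)(\mu_a+2\alpha\sigma_a)\le\frac{3\rho}\gamma+\gamma\|\zeta\|_\Sigma^2. \tag{8}$$
This inequality is pathwise, so the dependence of $\zeta$ on future rounds causes no difficulty.

In regular rounds, $\mu_a+2\alpha\sigma_a$ is $\mathcal F_{t-1}$-measurable and lies in an interval of length at most $34H$. Apply the Azuma–Hoeffding inequality to replace its $p_t$-average by its value at $a_t$. With probability at least $1-\delta/2$, the total cost of this replacement is at most
$$34H\sqrt{T\log(2/\delta)/2}\le17H\sqrt{\Gamma T}.$$

Since $\lambda\ge1$, all widths are at most one. Hence
$$\sum_t\sigma_{t,a_t}^2\le2\sum_t\log(1+\sigma_{t,a_t}^2)=2\log\det(B_T/\lambda)\le\Gamma. \tag{9}$$
It follows that $\sum_t\sigma_{t,a_t}\le\sqrt{\Gamma T}$. It also follows that there are at most $\min\{T,\kappa\ell\Gamma\}\le\sqrt{\kappa\ell\Gamma T}$ forced rounds, each with regret at most $2$. Summing (8), we obtain
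$$R(T)\le\frac{3\rho T}\gamma+\frac{8\gamma H^2\Gamma}\kappa+2\alpha\sqrt{\Gamma T}+17H\sqrt{\Gamma T}+2\sqrt{\kappa\ell\Gamma T}.$$
Because $\sqrt{\kappa\ell}=\sqrt{\rho/\kappa}=(\rho\ell)^{1/4}\ge1$, the five terms are at most $3$, $8$, $32$, $17$ and $2$ times $H(\rho\ell)^{1/4}\sqrt{\Gamma T}$. These constants add up to $62$.

The two special cases follow from the definition of $\Gamma$, using $D\log(1+T/(\lambda D))\le T/\lambda$ for the second. The operation count follows because there are at most $KT$ targets, each of which adds two inequalities per round. ∎

## Appendix B: Proof of Theorem 2

### B.1 Upper bound

Apply Theorem 1 with $D=Kd$ and $S=\sqrt K$. The better of $\lambda=1$ and $\lambda=\sqrt{T/K}$ gives $\Gamma=\tilde O(Kd_*)$, and hence regret $\tilde O(K^{1/4}\sqrt{Kd_*T})$.

For $K>d_*^2$, use ridge regression with $\lambda=1$. Applied to each arm, the confidence bound of Abbasi-Yadkori et al. (2011, Theorem 2) states that with probability at least $1-\delta$, all prediction errors are at most $\alpha_0\sigma_{t,a}$, where
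$$\alpha_0=1+\sqrt{2\log(K/\delta)+d\log(1+T/d)}.$$
By (9), LinUCB with constant $\alpha_0$ has regret at most $2\alpha_0\sum_t\sigma_{t,a_t}=\tilde O(d\sqrt{KT})$. Since also $R(T)\le2T$, its regret is $\tilde O(d_*\sqrt{KT})$.

### B.2 Lower bound

By using only $\lfloor d_*\rfloor$ coordinates, we may assume that $T\ge Kd^2$. Put
$$\Lambda=\log(2K),\qquad k=\min\{d,\lfloor\sqrt K\rfloor\}.$$
We construct a random environment, the same for every learner, with $\mathbb ER(T)\ge c\sqrt{kKdT/\Lambda}$. We may therefore take the learner to be deterministic. Fixing the parameters and the environment's random seed by averaging then gives the required instance. Any leftover rounds have context zero.

**The case $k<64\Lambda$.** Here the classical construction suffices (Auer et al. 2002). Show each basis vector for $n=\lfloor T/d\rfloor\ge Kd$ rounds. On each coordinate, an independent uniformly random arm has mean $\epsilon=\frac14\sqrt{K/n}$, and the other arms have mean zero. Then $\|\theta_a\|^2\le d\epsilon^2\le1$.

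By Pinsker's inequality, the expected fraction of plays of the good arm is at most $1/K+\frac\epsilon2\sqrt{n/K}\le5/8$. The expected regret is thus at least $\frac38dn\epsilon\ge c\sqrt{KdT}$.

**The case $k\ge64\Lambda$.** Note that $K\ge k^2\ge4096$. Form $\lfloor d/k\rfloor$ disjoint groups of $k$ coordinates, and treat the groups in turn. Each group gets $\lfloor K/2\rfloor$ phases. The total number of phases $N$ lies in $[dK/(6k),\,dK/(2k)]$. Each phase lasts $n=\lfloor T/N\rfloor$ rounds, so
$$2kd\le n\le\frac{6kT}{dK},\qquad Nn\ge\frac T2.$$
Set $\epsilon^2=k/(64n\Lambda)$ and $\Delta=\epsilon\sqrt k$. The grouped coordinates of each $\theta_a$ are independent and uniform on $\{\pm\epsilon\}$, and the other coordinates are zero. Then $\|\theta_a\|^2\le d\epsilon^2\le1$.

Fix a group and write $\theta_a=\epsilon\xi_a$ on it. Let $\pi$ be the uniform law on $\{\pm1\}^k$. We use the following inequality of Marton (1986): every law $\nu$ on $\{\pm1\}^k$ has a coupling $(\xi,\omega)$ with $\xi\sim\nu$ and $\omega\sim\pi$ whose expected Hamming distance is at most $\sqrt{k\,\mathrm{KL}(\nu\|\pi)/2}$.

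*The environment.* Each phase has a *planted* arm. Let $U$ be the set of arms not yet planted in this group, so that $|U|\ge K/2$. For $a\in U$, define
$$\nu_a(\xi)\propto\prod_t\exp\big(-(r_t-\epsilon x_t^\top\xi)^2/2\big), \tag{10}$$
where the product runs over the past plays of $a$ in this group.

At the start of a phase, draw $J$ uniformly from $U$. Draw $\omega$ from its conditional law given $\xi_J$ under Marton's coupling for $\nu_J$. Show the context $\omega/\sqrt k$, supported on the group, for $n$ rounds. Then remove $J$ from $U$. During the phase, the means are $\mu_a=\epsilon\langle\xi_a,\omega\rangle/\sqrt k\in[-\Delta,\Delta]$.

*The posterior.* Let $\mathcal H$ be the history before the phase, together with the identities of the earlier planted arms. In its likelihood, each reward contributes a factor that involves only the played arm's parameter. Each context contributes a factor that involves only that phase's planted arm.

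Given $\mathcal H$, the $\xi_a$ are therefore independent, and $\xi_a\sim\nu_a$ for $a\in U$. It follows that, given $(\mathcal H,J)$, the vector $\omega$ is uniform and independent of $(\xi_a)_{a\ne J}$. In particular, the context alone reveals nothing about $J$.

*Step 1: the other arms have small means.* Let $W=\max_{a\ne J}|\mu_a|$. Hoeffding's inequality gives $\mathbb P(W>y)\le2Ke^{-y^2/(2\epsilon^2)}$. Integrating this tail gives
$$\mathbb EW^2\le2\epsilon^2(\Lambda+1)\le4\epsilon^2\Lambda,\qquad \mathbb EW\le2\Delta\sqrt{\Lambda/k}\le\Delta/4.$$

*Step 2: the planted arm has a large mean.* Let $\Phi=\sum_{a\in U}\mathrm{KL}(\nu_a\|\pi)$, which is zero at the start of the group. Let $\mathcal G$ consist of $\mathcal H$, $J$, $\omega$ and the current phase up to the choice of $a_t$. Given $\mathcal G$, formula (10) is still the posterior of each $a\in U\setminus\{J\}$.

If such an arm is played, the conditional expected increase in $\mathrm{KL}(\nu_a\|\pi)$ equals the conditional mutual information between $\xi_a$ and $r_t$. Comparing the reward law with $N(0,1)$ bounds this information by $\frac12\mathbb E[\mu_a^2\mid\mathcal G]$. The term for $J$ is dropped at the end of the phase.

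Each phase therefore increases $\mathbb E\Phi$ by at most $\frac n2\mathbb EW^2\le2n\epsilon^2\Lambda=k/32$. There are at most $K/2$ phases in the group, so at the start of any phase
$$\mathbb E\,\mathrm{KL}(\nu_J\|\pi)=\mathbb E\Phi/|U|\le k/32.$$
By Marton's and Jensen's inequalities, the expected Hamming distance between $\xi_J$ and $\omega$ is at most $k/8$. Hence $\mathbb E\mu_J\ge3\Delta/4$.

*Step 3: the planted arm is rarely played.* Fix $\mathcal H$, and let $n_j$ count the plays of arm $j$ in the phase. Let $P_j$ be the law of $\omega$ and the phase's observations given $J=j$. Let $P_0$ be their law when $\omega$ is instead drawn uniformly and independently of all parameters.

Couple the two experiments so that they share $\omega$ and $(\xi_a)_{a\ne j}$. Conditional on $\omega$ and all parameters, they are Gaussian bandits that differ only in the mean of arm $j$, by at most $2\Delta$. The chain rule and convexity of relative entropy give
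$$\mathrm{KL}(P_0\|P_j)\le2\Delta^2\,\mathbb E_0n_j.$$
By Pinsker's inequality, $\mathbb E_jn_j\le\mathbb E_0n_j+n\Delta\sqrt{\mathbb E_0n_j}$. Average over $j\in U$, using $\sum_j\mathbb E_0n_j\le n$ and $n\Delta^2=k^2/(64\Lambda)\le K/64$. This yields
$$\frac{\mathbb En_J}{n}\le\frac2K+\Delta\sqrt{\frac{2n}K}\le\frac14.$$

*Conclusion.* The regret of a phase is at least $n\mu_J-n_J\Delta-nW$. By Steps 1–3, its expectation is at least $n\Delta/4$. Summing over all phases gives
$$\mathbb ER(T)\ge\frac{T\Delta}8=\frac{Tk}{64\sqrt{n\Lambda}}\ge\frac1{64\sqrt6}\sqrt{\frac{kKdT}{\Lambda}}.\qquad∎$$
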